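# Boosted Smoothing Splines: An Elementary Proof of the Optimal Rate, and Its Range of Validity

Claude

*Autonomous unpublished manuscript*

This article reexamines the theorem of Bühlmann and Yu (2003) that $L_2$Boost with a smoothing spline learner of order $r$ attains the minimax rate for every Sobolev smoothness $\nu\ge r$. The published proof uses eigenvalue asymptotics for splines and an unproved bound on the coefficients of the regression function. We obtain the same conclusion from that bound by a short argument based on Bessel's inequality, with no eigenvalue asymptotics. For $\nu=r$, the argument needs neither the coefficient bound nor a design condition. For $\nu>r$, the theorem is false as stated: the coefficient bound does not follow from smoothness, and $f(x)=x^r$ is a counterexample. We show that the stated rate holds exactly when $f$ satisfies natural boundary conditions, under the original design assumption if $\nu\le2r$ and for regular designs in general.

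KEY WORDS: Bessel's inequality; Boundary bias; Early stopping; $L_2$Boost; Minimax rate; Smoothing spline.

## 1. INTRODUCTION

$L_2$Boost smooths the current residuals, adds the result to the current fit, and repeats. Its central rate result is theorem 3 of Bühlmann and Yu (2003), hereafter BY. The learner there is a smoothing spline that penalizes the $r$th derivative and has a fixed smoothing parameter. The theorem asserts that if the regression function has $\nu\ge r$ square-integrable derivatives, then some number $m=O(n^{2r/(2\nu+1)})$ of iterations gives mean squared error $O(n^{-2\nu/(2\nu+1)})$, the classical minimax rate (Stone 1982).

BY's proof imports the eigenvalue asymptotics of Utreras (1983, 1988a), locates the largest bias term by calculus, and splits the variance sum at a suitable index. Cornillon, Hengartner, and Matzner-Løber (2011) stated an extension to thin-plate splines. General analyses of early stopping, such as those of Bissantz, Hohage, Munk, and Ruymgaart (2007) and Raskutti, Wainwright, and Yu (2014), also need the decay of the eigenvalues as an input before they give a rate for splines.

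This article has two results.

1. **A shorter proof.** The variance is bounded by applying Bessel's inequality to a Taylor remainder, and the bias by Bernoulli's inequality. This gives the case $\nu=r$ for every design, with explicit constants. It gives every $\nu\ge r$ under the coefficient bound that BY's proof uses (Theorem 1).
2. **A correction.** For $\nu>r$, the literal statement cannot be proved, because it is false. The coefficient bound can fail for infinitely smooth functions. Theorem 2 identifies the functions for which the stated rate holds and gives the exact rate for the others.

Several ingredients have precedents. Bounding a sum of eigenvalues by the pointwise error of a linear approximation is an idea from the theory of widths (Ismagilov 1968; Santin and Schaback 2016; see also Steinwart 2016). The bias estimate is the usual "qualification" bound of regularization theory. Boundary bias is well known for unboosted splines (Rice and Rosenblatt 1983; Cox 1988; Utreras 1988b), and Karvonen, Santin, and Wenzel (2025) have studied its counterpart in kernel interpolation. We have not found its conflict with BY's theorem noted elsewhere.

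Section 2 fixes the notation. Section 3 presents the short argument, Section 4 the correction, and Section 5 the consequence for classification. Section 6 concludes. The proofs, collected in the Appendix, use no result from the articles just cited.

## 2. $L_2$BOOST WITH A SMOOTHING SPLINE LEARNER

After rescaling the interval, the model is
$$Y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
with $n\ge r$ distinct fixed points $x_i\in[0,1]$ and iid errors of mean 0 and variance $\sigma^2>0$. Let $\mathcal W^\nu$ consist of the functions with $f^{(\nu-1)}$ absolutely continuous and $f^{(\nu)}\in L_2[0,1]$. Put
$$\langle u,v\rangle_n=\frac1n\sum_i u(x_i)v(x_i),\qquad J(u,v)=\int_0^1u^{(r)}v^{(r)},$$
and write $\|u\|_n^2=\langle u,u\rangle_n$ and $J(u)=J(u,u)$. Vectors in $\mathbb R^n$ are treated as functions on the design.

Fix $\lambda>0$. The spline fit $g_y$ to a vector $y$ minimizes $\|y-g\|_n^2+\lambda J(g)$ over $\mathcal W^r$, and $\mathcal Sy$ denotes its vector of fitted values. The normal equations are
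$$\langle g_y,u\rangle_n+\lambda J(g_y,u)=\langle y,u\rangle_n\qquad(u\in\mathcal W^r).$$
Taking $u=g_z$ shows that $\mathcal S$ is symmetric, and taking $u=g_y$ shows that its eigenvalues lie in $(0,1]$. Write them as $1/(1+\lambda\rho_k)$ with $0\le\rho_1\le\dots\le\rho_n$. Choose $\langle\cdot,\cdot\rangle_n$-orthonormal eigenvectors, and let $\varphi_k$ be $1+\lambda\rho_k$ times the fit to the $k$th. This is the basis of Demmler and Reinsch (1975), and it satisfies
$$\langle\varphi_k,\varphi_l\rangle_n=\delta_{kl},\qquad J(u,\varphi_k)=\rho_k\langle u,\varphi_k\rangle_n\quad(u\in\mathcal W^r).\tag{1}$$
The value $\rho_k=0$ corresponds to polynomials of degree less than $r$, so it occurs exactly for $k\le r$.

$L_2$Boost is the recursion $\widehat F_0=\mathcal SY$, $\widehat F_{m}=\widehat F_{m-1}+\mathcal S(Y-\widehat F_{m-1})$. Each step multiplies the residual by $I-\mathcal S$. Hence, with $t=m+1$, boosting multiplies the $k$th coefficient of $Y$ by
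$$w_k=1-\Big(1-\frac1{1+\lambda\rho_k}\Big)^{t}.$$
In terms of $\mu_k=\langle f,\varphi_k\rangle_n$,
$$MSE(m):=\mathbb E\|\widehat F_m-f\|_n^2=\sum_k(1-w_k)^2\mu_k^2+\frac{\sigma^2}n\sum_kw_k^2.\tag{2}$$

BY's design assumption is the following.

**(A)** There is a constant $B$ such that $\sup_{x\in[0,1]}\min_i|x-x_i|\le B\min_{i\ne j}|x_i-x_j|$ for all $n$.

Their proof uses the smoothness of $f$ only through the following bound, which they state without proof for all $f\in\mathcal W^\nu$.

**(C)** There is a constant $M$ such that $\sum_{k>r}k^{2\nu}\mu_k^2\le M$ for all $n$.

## 3. THE OPTIMAL RATE IN REGRESSION

By (1), the functions $\varphi_k^{(r)}/\sqrt{\rho_k}$, $k>r$, are orthonormal in $L_2[0,1]$. Bessel's inequality for this system controls both terms of (2). Applied to $u^{(r)}$, it gives
$$\sum_k\rho_k\langle u,\varphi_k\rangle_n^2\le J(u)\qquad(u\in\mathcal W^r).\tag{3}$$
Applied to the kernel of a Taylor remainder, it bounds the degrees of freedom of boosting.

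**Proposition 1.** For every design, every $t=m+1$, and every positive integer $K$,
$$\sum_kw_k^2\le\sum_kw_k\le rK+\frac t\lambda K^{1-2r}.$$

Thus $K^{2r}$ fitting steps cost, up to a constant, no more than a piecewise polynomial fit on $K$ intervals. No individual eigenvalue has to be estimated.

**Theorem 1 (Optimal Rate).** Let $K=\lceil n^{1/(2\nu+1)}\rceil$ and $m=K^{2r}-1$, so that $m\to\infty$ and $m=O(n^{2r/(2\nu+1)})$.

a. If $\nu=r$ and $f\in\mathcal W^r$, then for every design,
$$MSE(m)\le\frac{\lambda J(f)}{2K^{2r}}+\sigma^2\Big(r+\frac1\lambda\Big)\frac Kn=O(n^{-2r/(2r+1)}).$$

b. If $\nu\ge r$ and (A) and (C) hold, then $MSE(m)=O(n^{-2\nu/(2\nu+1)})$. The implied constant depends on $f$ only through $M$.

The first two proofs in the Appendix establish these statements, and they replace the whole of BY's argument, including the spectral theory that it cites. The next section concerns the step that BY did not prove, from membership in $\mathcal W^\nu$ to decay of the coefficients.

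## 4. ADAPTATION TO HIGHER-ORDER SMOOTHNESS

### 4.1 A Counterexample

Take $r=1$, $x_i=(i-\frac12)/n$, and $f(x)=x$. Then (A) holds and $f$ belongs to every $\mathcal W^\nu$. Spline fits are linear between design points and constant outside $[x_1,x_n]$, so their penalty is $n\sum_i(g(x_{i+1})-g(x_i))^2$. The discrete cosine basis diagonalizes this form:
$$\varphi_{l+1}(x_i)=\sqrt2\cos(\pi lx_i),\qquad\rho_{l+1}=4n^2\sin^2\frac{\pi l}{2n}\qquad(1\le l<n).$$
For odd $l$, (1) gives
$$\rho_{l+1}\mu_{l+1}=\varphi_{l+1}(1)-\varphi_{l+1}(0)=-2\sqrt2\cos\frac{\pi l}{2n}.$$
Hence $|\mu_{l+1}|\ge2/(\pi l)^2$ for odd $l\le n/2$, and (C) fails for $\nu=2$.

The conclusion fails as well. Whatever the value of $w_k$, index $k$ contributes at least $\frac12\min(\mu_k^2,\sigma^2/n)$ to (2). Summing over odd $l\le n^{1/4}$ gives
$$\inf_mMSE(m)\ge cn^{-3/4}$$
for some $c>0$ and all large $n$. BY's theorem with $\nu=2$ would give $O(n^{-4/5})$.

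### 4.2 Theory

The obstruction lies at the endpoints. To describe it beyond smoothness $2r$, we use a limiting design density.

**(D)** There is a strictly positive density $p\in C^\infty[0,1]$ whose distribution function differs from the empirical distribution function of the design by $O(n^{-1/2})$, uniformly on $[0,1]$.

Equispaced designs satisfy (D) with $p=1$. Put $Lf=(-1)^rf^{(2r)}/p$. For integers $i\ge0$ and $r\le j<2r$, the *natural boundary condition of order $2ri+j$* is
$$(L^if)^{(j)}(0)=(L^if)^{(j)}(1)=0.\tag{4}$$
The conditions with $i=0$ do not involve $p$. Define the *effective smoothness* of $f\in\mathcal W^\nu$ by
$$s=\begin{cases}\nu&\text{if all conditions (4) of order less than $\nu$ hold,}\\ q+\frac12&\text{if $q<\nu$ is the lowest order at which (4) fails.}\end{cases}$$

**Theorem 2 (Range of Validity).** Let $f\in\mathcal W^\nu$ for an integer $\nu\ge1$, and assume (A). If $\nu>2r$ and $f$ satisfies all conditions (4) with $i=0$, assume (D) as well.

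a. With $m=\lceil n^{1/(2s+1)}\rceil^{2r}-1$, we have $MSE(m)=O(n^{-2s/(2s+1)})$. The bound is uniform over bounded subsets of $\mathcal W^\nu$ whose members have effective smoothness $s$.

b. If $s<\nu$, then $\liminf_{n\to\infty}n^{2s/(2s+1)}\inf_mMSE(m)>0$.

Consequently, the rate $n^{-2\nu/(2\nu+1)}$ is attainable if and only if $f$ satisfies the natural boundary conditions of order less than $\nu$. In that case $O(n^{2r/(2\nu+1)})$ iterations suffice.

The proof is deferred to the Appendix. The function $x^r$ has $s=r+\frac12$ whenever $\nu>r$. It therefore contradicts the unrestricted statement for every $r$, every $\nu>r$, and every design satisfying (A).

For cubic splines, a smooth $f$ with $f''\ne0$ at an endpoint has exact rate $n^{-5/6}$. An example is the function $0.8x+\sin(6x)$ on $[-\frac12,\frac12]$ that BY used in their simulations. Within the classes defined by (4), however, their insight stands: one fixed learner adapts to arbitrarily high smoothness.

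## 5. THE OPTIMAL RATE IN CLASSIFICATION

Let the $Y_i\in\{-1,1\}$ be independent, with $f(x_i)=\mathbb E[Y_i]$. The errors then have variance at most 1, so (2) holds as an upper bound with $\sigma=1$. Theorems 1 and 2a follow without change.

For a new response at $x_i$, the rule $\operatorname{sign}(\widehat F_m)$ has excess risk $|f(x_i)|$ when it disagrees with the Bayes rule, and then $|f(x_i)|\le|\widehat F_m(x_i)-f(x_i)|$. Its expected excess risk, averaged over the design, is therefore at most $MSE(m)^{1/2}$. This gives the corrected form of BY's rate results for classification.

## 6. DISCUSSION AND CONCLUDING REMARKS

1. The variance of a boosted spline can be bounded for any design by Taylor's formula and Bessel's inequality.
2. BY's theorem is true for $\nu=r$, even without assumption (A).
3. For $\nu>r$, it requires a further hypothesis. The coefficient bound (C) is sufficient, and in the setting of Theorem 2 the boundary conditions (4) are necessary and sufficient.
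4. One case is not characterized here: $\nu>2r$, a design satisfying (A) but not (D), and a function satisfying the conditions with $i=0$. There we obtain the rate $n^{-2\nu/(2\nu+1)}$ only under (C).

## APPENDIX: PROOFS

The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, $m$, $k$, or the length scales used below.

### Proof of Proposition 1

Cut $[0,1]$ into $K$ equal intervals. On each, let $Tg$ be the Taylor polynomial of $g$ of degree $r-1$ at the left endpoint $a$. For $x$ in that interval,
$$(g-Tg)(x)=\int_a^x\frac{(x-z)^{r-1}}{(r-1)!}\,g^{(r)}(z)\,dz,$$
and the kernel has squared $L_2$ norm at most $K^{1-2r}$. Apply Bessel's inequality to this kernel and the system $\varphi_k^{(r)}/\sqrt{\rho_k}$, and average over $x=x_1,\dots,x_n$:
$$\sum_{k>r}\rho_k^{-1}\|\varphi_k-T\varphi_k\|_n^2\le K^{1-2r}.$$

Let $\Pi$ be the least squares projection onto piecewise polynomials of degree less than $r$ on these intervals. Then $\sum_k\|\Pi\varphi_k\|_n^2=\operatorname{tr}\Pi\le rK$. By Pythagoras,
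$$1\le\|\Pi\varphi_k\|_n^2+\|\varphi_k-T\varphi_k\|_n^2,$$
and the last term vanishes for $k\le r$. Multiply by $w_k$ and sum over $k$. Use $0\le w_k\le1$ on the first term and $w_k\le t/(\lambda\rho_k)$, from Bernoulli's inequality, on the second. ∎

### Proof of Theorem 1

Here $t=K^{2r}$, so by Proposition 1 the variance term of (2) is at most $\sigma^2(r+1/\lambda)K/n$. Indices $k\le r$ contribute no bias. For $k>r$ and $0<\alpha\le2t$, Bernoulli's inequality $(1+z)^{2t/\alpha}\ge2tz/\alpha$ gives
$$(1-w_k)^2=\Big(1+\frac1{\lambda\rho_k}\Big)^{-2t}\le\Big(\frac{\alpha\lambda\rho_k}{2t}\Big)^{\alpha}.\tag{A.1}$$

a. Take $\alpha=1$ and apply (3) to $f$.

b. The left side of (A) is at least $1/(2n)$, and the smallest gap is at most $1/(n-1)$. By (A), both are of exact order $1/n$. Hence
$$c|I|\le n^{-1}\#\{i:x_i\in I\}\le C|I|\quad\text{for intervals }I\subset[0,1]\text{ with }|I|\ge C/n.\tag{A.2}$$

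Let $n$ be large and $k\le K$. Fix a smooth $\psi$ that is supported in $(0,1)$ and equals 1 on $[\frac13,\frac23]$. Choose a unit vector $a\in\mathbb R^k$ such that $u(x)=\sum_{l=0}^{k-1}a_l\psi(kx-l)$ is $\langle\cdot,\cdot\rangle_n$-orthogonal to $\varphi_1,\dots,\varphi_{k-1}$. By (A.2) and (3),
$$c\rho_k/k\le\rho_k\|u\|_n^2\le J(u)=J(\psi)k^{2r-1},\qquad\text{so}\qquad\rho_k\le Ck^{2r}.\tag{A.3}$$
Now (A.1) with $\alpha=\nu/r$ gives $(1-w_k)^2\le C(k/K)^{2\nu}$ for $k\le K$, and this bound is trivial for $k>K$. By (C), the squared bias is at most $CMK^{-2\nu}$. ∎

### Proof of Theorem 2

Take $n$ large throughout. For $h>0$, call an index $k$ *high* if $\rho_k>h^{-2r}$ and *low* otherwise. Put $\tau_f(h)=(\sum_{\rm high}\mu_k^2)^{1/2}$. We prove two claims.

(i) $\tau_f(h)\le Ch^s$ whenever $nh^{2s}\ge1$, where $C$ depends on $f$ only through its norm in $\mathcal W^\nu$.

(ii) If $s<\nu$, then $\liminf\tau_f(h)/h^s>0$ along every sequence $h=h_n\to0$ with $nh^{2s}\to\infty$.

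**The claims imply the theorem.** Let $K=\lceil n^{1/(2s+1)}\rceil$. For part a, set $h=1/K$ and use (A.1) with $\alpha=2s/r$. By (i), the squared bias is at most a constant times
$$\sum_k\mu_k^2\min(1,h^{2r}\rho_k)^{2s/r}=4s\int_1^\infty\tau_f(zh)^2z^{-4s-1}\,dz\le Ch^{2s}.$$
The variance is $O(K/n)$ by Proposition 1.

For part b, the argument for (A.3) gives $\rho_K\le CK^{2r}$. We can therefore choose $h=c/K$ so that every high index exceeds $K$. For each $m$, the weights $w_k$ are nonincreasing in $k$. If $w_K\ge\frac12$, then the variance is at least $\sigma^2K/(4n)$. Otherwise the squared bias is at least $\tau_f(h)^2/4\ge cK^{-2s}$, by (ii).

**Local estimates.** Let $I$ be an interval as in (A.2). A subscript $I$ restricts the sum or integral in a norm to $I$. If $g\in\mathcal W^l$ and $P$ is its Taylor polynomial of degree $l-1$ at either end of $I$, then Cauchy–Schwarz and (A.2) give, for $j<l$,
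$$\sup_I|(g-P)^{(j)}|\le|I|^{l-j-1/2}\|g^{(l)}\|_{2,I},\qquad\|g-P\|_{n,I}\le C|I|^l\|g^{(l)}\|_{2,I}.\tag{A.4}$$

Markov's inequality states that $\sup_I|P'|\le2d^2|I|^{-1}\sup_I|P|$ for polynomials of degree $d$. For $d<2r$, it follows that $|P|\ge\frac12\sup_I|P|$ on a subinterval of length $c|I|$. Applying (A.2) to that subinterval, and then Markov's inequality $j$ times, gives
$$|I|^{j+1/2}\sup_I|P^{(j)}|\le C\|P\|_{n,I}\qquad(|I|\ge C/n).\tag{A.5}$$

Claim (i) is trivial for $h>1$, and $s\ge1$, so we may assume $n^{-1/2}\le h\le1$. Cut $[0,1]$ into equal cells of length between $h/2$ and $h$. For $g\in\mathcal W^r$ and $j<r$, (A.4) and (A.5) give, on each cell,
$$h^{j+1/2}\sup_I|g^{(j)}|\le C\big(\|g\|_{n,I}+h^r\|g^{(r)}\|_{2,I}\big).$$
Put $N(g)=\|g\|_n+h^rJ(g)^{1/2}$. Taking the maximum over cells, or the sum of squares, yields
$$h^{j+1/2}\|g^{(j)}\|_\infty\le CN(g)\quad(j<r),\qquad h^j\|g^{(j)}\|_2\le CN(g)\quad(j\le r),\tag{A.6}$$
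the case $j=r$ being immediate. These are sampling inequalities of the kind studied by Wendland and Rieger (2005).

Finally, associate with any $v=\sum_{\rm high}v_k\varphi_k$ the function $\tilde v=\sum_{\rm high}v_k\varphi_k/\rho_k$. By (1),
$$\langle f,v\rangle_n=J(f,\tilde v)\quad(f\in\mathcal W^r),\qquad N(\tilde v)\le2h^{2r}\|v\|_n.\tag{A.7}$$

**Case 1: $s\le r$.** Here $s=\nu$, so only (i) is needed. Fix a smooth $\chi:[0,1]\to[0,1]$ that equals 0 near 0 and 1 near 1. On a cell $I=[a,b]$, let $P_a$ and $P_b$ be the Taylor polynomials of $f$ of degree $\nu-1$ at the endpoints, and set
$$u=P_a+\chi\Big(\frac{x-a}{b-a}\Big)(P_b-P_a).$$
These pieces join smoothly, and $P_a^{(r)}=0$. By (A.4), Leibniz's rule, and Markov's inequality,
$$|f-u|+h^r|u^{(r)}|\le Ch^{\nu-1/2}\|f^{(\nu)}\|_{2,I}\quad\text{on }I.$$
Summing squares over cells and using (A.2) and (3), we get $\tau_f(h)\le\|f-u\|_n+h^rJ(u)^{1/2}\le Ch^\nu$.

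**Case 2: $r<s\le2r$.** Let $g\in\mathcal W^r$ and integrate by parts, using the boundary conditions that hold. If $s=\nu$, then $J(f,g)=\pm\int f^{(\nu)}g^{(2r-\nu)}$. If $s=q+\frac12$, then
$$\pm J(f,g)=\big[f^{(q)}g^{(2r-q-1)}\big]_0^1-\int f^{(q+1)}g^{(2r-q-1)}.$$
In both situations, (A.6) gives
$$|J(f,g)|\le Ch^{s-2r}N(g).\tag{A.8}$$
Take $v=\sum_{\rm high}\mu_k\varphi_k$. Then (A.7) and (A.8) give $\tau_f(h)^2\le Ch^s\tau_f(h)$, which is (i).

For (ii), we have $s=q+\frac12$ with $r\le q<2r$, and by symmetry we may assume $f^{(q)}(0)\ne0$. We show that near 0 the low part of $f$ is almost a polynomial of degree less than $r$, whereas $f$ is not. Put
$$u=\sum_{\rm low}\mu_k\varphi_k,\qquad y=\sum_{\rm low}\rho_k\mu_k\varphi_k.$$
By (1), $J(f,y)=\|y\|_n^2$ and $N(y)\le2\|y\|_n$. Thus (A.8) gives $\|y\|_n\le Ch^{s-2r}$.

Let $I=[0,\delta]$ with $\delta=\theta h$, where $\theta\in(0,1)$ is fixed. Let $P$ be the Taylor polynomial of $u$ of degree $r-1$ at $\delta$, and put $g=(u-P)\mathbf 1_I\in\mathcal W^r$. By (A.4) and (1),
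$$\|g\|_n^2\le C\delta^{2r}J(g)=C\delta^{2r}J(u,g)=C\delta^{2r}\langle y,g\rangle_n.$$
Hence $\|u-P\|_{n,I}\le C\delta^{2r}h^{s-2r}=C\theta^{2r-s}\delta^s$.

Let $Q$ be the Taylor polynomial of $f$ of degree $q$ at 0. Then $\|f-Q\|_{n,I}\le C\delta^{s+1/2}$ by (A.4). Because $(Q-P)^{(q)}=f^{(q)}(0)$, (A.5) gives $\|Q-P\|_{n,I}\ge c\delta^s$. Therefore
$$\tau_f(h)=\|f-u\|_n\ge\delta^s\big(c-C\delta^{1/2}-C\theta^{2r-s}\big),$$
with constants independent of $\theta$. Since $2r-s\ge\frac12$, a small enough $\theta$ proves (ii).

**Case 3: $s>2r$.** Now (D) is in force, and $Lf\in\mathcal W^{\nu-2r}$ has effective smoothness $s-2r\ge1$. By induction on $\nu$, both claims hold for $Lf$.

Integration by parts gives $J(f,g)=\int(Lf)\,g\,p$ for $g\in\mathcal W^r$. Integrating by parts once more, against the difference of the two distribution functions in (D) (Koksma's inequality), and using (A.6), we obtain
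$$|J(f,g)-\langle Lf,g\rangle_n|\le Cn^{-1/2}\int|(g\,Lf)'|\le Cn^{-1/2}h^{-1}N(g).$$
Insert $g=\tilde v$, use (A.7) and $h^{2r-1}\le1$, and maximize over $\|v\|_n\le1$. This gives
$$\Big(\sum_{\rm high}\big(\mu_k-\rho_k^{-1}\langle Lf,\varphi_k\rangle_n\big)^2\Big)^{1/2}\le Cn^{-1/2}.$$
Consequently, for $0<\theta<1$,
$$(\theta h)^{2r}\big[\tau_{Lf}(h)-\tau_{Lf}(\theta h)\big]-Cn^{-1/2}\le\tau_f(h)\le h^{2r}\tau_{Lf}(h)+Cn^{-1/2},$$
where the lower bound retains only the indices with $h^{-2r}<\rho_k\le(\theta h)^{-2r}$.

The upper bound proves (i), because $n^{-1/2}\le h^s$. In the setting of (ii), we eventually have $\tau_{Lf}(h)\ge ch^{s-2r}$ and $\tau_{Lf}(\theta h)\le C(\theta h)^{s-2r}$, and also $n^{-1/2}=o(h^s)$. Choosing $\theta$ with $C\theta^{s-2r}\le c/2$ proves (ii). ∎
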